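# Partial Coordination in Electricity Markets with Multiple Spatially Flexible Load Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several systems of spatially flexible loads (FLs), such as electrified road networks, may share one power grid. Their generalized competitive equilibrium (GCE) is efficient if every system internalizes its own congestion. This paper studies what happens when only $k$ of the $W$ systems do. We assume a DC grid, price-taking participants, nonnegative convex generation costs, and non-atomic congestion with polynomial costs of degree at most $d$ and nonnegative coefficients. When the $k<W$ systems are chosen optimally, the worst-case ratio of equilibrium to optimal social cost is exactly
$$1+\frac{d}{(d+1)^{1+1/d}-d+k/(W-k)}.$$
For affine costs, coordinating the better of two systems thus lowers the classical $4/3$ only to $5/4$. Moreover, every choice of $k$ systems can be worse than coordinating none. For affine costs we determine the worst-case increase for all $k$ and $W$, and its maximum is a factor of $8/7$. For large $d$, the maximum is $(1+o(1))\,d/(\mathrm e\ln d)$. All lower bounds arise on grids with two or three buses.

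## I. Introduction

Electric vehicles (EVs) and datacenters can move their consumption between buses in response to locational marginal prices (LMPs). They also congest infrastructure of their own, such as roads and queues, and self-interested users ignore the delay they cause to others. Gu and Qin [1] model each such infrastructure as an *FL system* and characterize the GCE of a grid coupled to several of them. A system responds to prices through a value function $J$, while its true disutility is described by a second function $J^{\mathrm{SW}}$. The GCE is efficient if the two agree in every system.

In practice, these systems answer to different authorities. One city introduces congestion tolls, while a neighbor on the same grid does not. The tolls move charging load, the load moves the LMPs, and the LMPs reroute the neighbor's traffic. This leads to two questions: *How much efficiency is guaranteed when only some FL systems are coordinated? How much worse can the outcome be than with no coordination at all?*

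### A. Contributions and Paper Organization

Section II defines partial coordination, Section III states the bounds, and Section IV constructs transportation systems that match them. Proofs are in the appendices. Under polynomial congestion costs (Assumption 1), the contributions are:

i) A closed form for the worst-case price of anarchy (PoA) when the best $k$ of $W$ systems are coordinated, for every degree;

ii) The worst-case cost increase caused by partial coordination, exactly for affine costs and asymptotically for high degree;

iii) A proof technique that compares the equilibria of different coordinated sets with one another. It also shows that a lottery using no information about the systems has the same worst-case guarantee as the best choice.

### B. Related Literature

Alizadeh *et al.* [2] study efficient pricing for a grid coupled to one road network. The framework of [1] admits several FL systems, and its Lemma 3 bounds the PoA of a single two-route system by $4/3$. Later work treats harmful capacity expansion [3] and price-anticipating load shifting [4]. Here capacities are fixed and all participants take prices as given.

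For isolated road networks, the PoA is $4/3$ for affine costs [5] and is known for every degree [6]. Our formula reduces to these values at $k=0$, and our proofs start from the variational-inequality argument of [7]. Stackelberg routing [8] and tolling of subnetworks [9] also study partial control, but their controller optimizes against a model of the uncontrolled users. A coordinated FL system only corrects its own externality.

That removing one of several distortions can reduce welfare is the classical principle of the second best [10]. In congestion games, related effects have been quantified for collusion [11], for tolls on heterogeneous users [12], and for bounded cost perturbations [13]. We borrow from these works the comparison with the original equilibrium. To our knowledge, neither of the worst cases determined below was known, with or without a grid.

## II. Framework

### A. Models of the Grid and the FL Systems

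We follow the notation of [1]. The generator at bus $i$ has output $g_i$ in a compact interval $\mathcal G_i$, on which its cost $c_i$ is continuous, convex, and nonnegative. Let $C(\mathbf g)=\sum_i c_i(g_i)$. The stationary load is $\boldsymbol\ell$, and the feasible injections form the set
$$\mathcal P=\{\mathbf p:\mathbf 1^\top\mathbf p=0,\ -\mathbf f^{\max}\le \mathbf H\mathbf p\le\mathbf f^{\max}\},$$
where $\mathbf H$ is the shift-factor matrix.

FL system $w\in\mathcal W=\{1,\dots,W\}$ chooses $\mathbf x_w$ in a compact convex set $\mathcal X_w$ and consumes $\mathbf s_w=\mathbf A^{\mathrm{FL}}_w\mathbf x_w$. Its total disutility is $\Phi_w^{\mathrm{SW}}$. Left to themselves, its agents respond to the LMPs $\boldsymbol\lambda$ as if they jointly minimized $\Phi_w+\boldsymbol\lambda^\top\mathbf s_w$.

Let $\mathcal F$ be the set of allocations $(\mathbf x,\mathbf g)$ with $\mathbf x_w\in\mathcal X_w$, $g_i\in\mathcal G_i$, and $\mathbf p:=\mathbf g-\boldsymbol\ell-\sum_w\mathbf s_w\in\mathcal P$. The *social cost* is $C+\sum_w\Phi_w^{\mathrm{SW}}$. We suppose that $\mathcal F$ is nonempty and that the minimum social cost is positive.

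**Assumption 1 (Polynomial Congestion).** Each system $w$ has its own finite set $\mathcal E_w$ of resources, and
$$\Phi_w^{\mathrm{SW}}=\Psi_w+\sum_{e\in\mathcal E_w}a_e\,y_e^{\,j_e+1},\qquad 
\Phi_w=\Psi_w+\sum_{e\in\mathcal E_w}\frac{a_e\,y_e^{\,j_e+1}}{j_e+1}.$$
Here $a_e>0$ and $j_e\in\{1,\dots,d\}$. The flow $y_e$ is linear in $\mathbf x_w$ and nonnegative on $\mathcal X_w$. The function $\Psi_w(\mathbf x_w)$ is continuous, convex, and nonnegative.

**Remark 1 (Scope of Assumption 1).** The term $\Psi_w$ collects the costs that agents already internalize. The transportation model of [1] satisfies the assumption when travel costs are polynomials with nonnegative coefficients. Each nonconstant monomial is a resource, and the constant terms enter $\Psi_w$. Topology, travel demands, and charging amounts are arbitrary.

The assumption also covers the symmetric equilibrium of $K$ identical datacenter companies with polynomial delays and nonnegative convex private costs. A delay $ay^j$ gives each company the marginal cost $a(1+j/K)y^j$, which corresponds to placing a share $1/K$ of $ay^{j+1}$ in $\Psi_w$. Games among heterogeneous companies are not covered.

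### B. Equilibrium under Partial Coordination

A system is *coordinated* if it responds to prices through $\Phi_w^{\mathrm{SW}}$ instead of $\Phi_w$. In the terms of [1], $J_w$ is replaced by $J_w^{\mathrm{SW}}$. Marginal-cost tolls achieve this in a road network. For a set $\mathcal A\subseteq\mathcal W$ of coordinated systems, let $\Phi_w^{\mathcal A}$ equal $\Phi_w^{\mathrm{SW}}$ if $w\in\mathcal A$ and $\Phi_w$ otherwise.

**Definition 1 (GCE under $\mathcal A$).** An allocation in $\mathcal F$ and a price vector $\boldsymbol\lambda$ form a GCE under $\mathcal A$ if:

i) The dispatch is economic, with LMPs $\boldsymbol\lambda$. That is, each $g_i$ minimizes $c_i(g_i)-\lambda_ig_i$ over $\mathcal G_i$, and $\mathbf p$ minimizes $\boldsymbol\lambda^\top\mathbf p$ over $\mathcal P$.

ii) Each $\mathbf x_w$ minimizes $\Phi_w^{\mathcal A}+\boldsymbol\lambda^\top\mathbf s_w$ over $\mathcal X_w$.

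The next lemma adapts [1, Theorem 2] to costs that need not be strictly convex.

**Lemma 1 (Equilibrium Cost).** *Every GCE allocation under $\mathcal A$ solves*
$$\min_{(\mathbf x,\mathbf g)\in\mathcal F}\ C(\mathbf g)+\sum_w\Phi_w^{\mathcal A}(\mathbf x_w).\tag{1}$$
*All solutions of (1) have the same social cost, denoted $\mathrm{SC}(\mathcal A)$.*

Thus $\mathrm{SC}(\emptyset)$ is the cost of the original GCE, and $\mathrm{SC}(\mathcal W)$ is the social optimum.

**Definition 2 (Performance of the Best $k$ Systems).** The residual PoA and the *backfire factor* are
$$\mathrm{PoA}_k=\min_{|\mathcal A|=k}\frac{\mathrm{SC}(\mathcal A)}{\mathrm{SC}(\mathcal W)},\qquad 
\mathrm{BF}_k=\min_{|\mathcal A|=k}\frac{\mathrm{SC}(\mathcal A)}{\mathrm{SC}(\emptyset)}.$$

Write $\theta=k/W$ and $\bar\theta=1-\theta$. A *fair lottery* is a random $k$-element set that contains each system with probability $\theta$.

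## III. General Results

Assumption 1 holds throughout this section. The upper bounds apply to every grid topology and all line limits.

### A. Comparison with the Social Optimum

**Theorem 1 (Efficiency of Partial Coordination).** *Let $0\le k<W$ and $B=(d+1)^{1+1/d}$, and define*
$$\rho=1+\frac{d}{B-d+k/(W-k)}.\tag{2}$$

*i) Every fair lottery satisfies $\mathbb E\,\mathrm{SC}(\mathcal A)\le\rho\,\mathrm{SC}(\mathcal W)$. In particular, $\mathrm{PoA}_k\le\rho$.*

*ii) For all $d$, $k$, and $W$, there are $W$ identical two-route transportation systems on a two-bus grid with $\mathrm{PoA}_k=\rho$.*

For affine costs, $\rho=(4W-3k)/(3W-2k)$. Three quarters of the systems must then be coordinated to halve the worst-case loss. For any fixed share $\theta<1$, the fraction of the worst-case loss that is removed tends to zero as $d$ grows, because $B-d\ge1+\ln(d+1)$.

The $W$ cyclic shifts of $\{1,\dots,k\}$ form a fair lottery. A set that meets the bound can therefore be found by solving (1) at most $W$ times.

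### B. Comparison with No Coordination

For $0<\theta<1$ and $t\in[0,1]$, let
$$u=\frac{\theta t}{\theta+2\bar\theta t^2},\qquad v=\frac{\bar\theta t^2}{\theta+2\bar\theta t^2},\tag{3}$$
and define
$$R(\theta)=\max_{0\le t\le1}\ \frac{\bar\theta(1+u)^2+\theta(1-v)^2}{1+\bar\theta u-\theta v}.\tag{4}$$

**Theorem 2 (Backfire with Affine Costs).** *Let $d=1$ and $0<k<W$.*

*i) Every set $\mathcal A$ satisfies $\mathrm{SC}(\mathcal A)\le\frac87\,\mathrm{SC}(\emptyset)$.*

*ii) Every fair lottery satisfies $\mathbb E\,\mathrm{SC}(\mathcal A)\le R(\theta)\,\mathrm{SC}(\emptyset)$, so $\mathrm{BF}_k\le R(\theta)$. For all $k$ and $W$, equality holds for some transportation systems with two charging amounts on a three-bus radial grid.*

*iii) $R(\theta)>1$ for all $\theta\in(0,1)$, and $R(25/52)=8/7$. As $\theta\to0$, $R(\theta)=1+\sqrt{\theta/8}+O(\theta)$.*

Hence the constant $8/7$ cannot be improved even if the planner chooses the set. With two systems, $t=0.57$ gives $R(1/2)>1.1427$, so coordinating either one can raise the social cost by more than 14%. If one of $W$ identical systems is coordinated, the relative harm can be of order $1/\sqrt W$, although that system carries only a share $1/W$ of the travel cost.

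**Theorem 3 (Backfire with Polynomial Costs).** *Let $d\ge2$. Every set $\mathcal A$ satisfies*
$$\mathrm{SC}(\mathcal A)\le\Big(1+\frac{d}{\mathrm e\ln d}\Big)\mathrm{SC}(\emptyset).$$
*There are two-bus instances with $W=\lceil\ln(d+1)\rceil$ and $\mathrm{BF}_{W-1}\ge(1-o(1))\,d/(\mathrm e\ln d)$ as $d\to\infty$.*

The classical PoA is $(1+o(1))\,d/\ln d$. Coordinating all systems but one can therefore multiply the cost by a $1/\mathrm e$ fraction of that value, whichever system is left out.

**Remark 2 (Simultaneous Phase-In).** The harm comes from treating the systems unequally. Suppose instead that every system responds through $(1-\tau)\Phi_w+\tau\Phi_w^{\mathrm{SW}}$ with a common $\tau\in[0,1]$. Then the social cost is nonincreasing in $\tau$. For $d=1$, the PoA bound $4/((1+\tau)(3-\tau))$ known for isolated networks [14] also carries over (Appendix B). Half tolls in both of two systems thus guarantee $16/15$, whereas full tolls in the better one guarantee only $5/4$.

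## IV. Coupled Power and Transportation Networks

The instances below have no stationary load, and every generator mentioned has zero minimum output and ample capacity.

### A. Two-Bus System

Let $r=(d+1)^{-1/d}$. Bus 1 has a generator with cost $g_1$, and bus 2 has a generator with zero cost. The line has capacity $k(1-r)$.

Each of the $W$ systems has a unit mass of EVs, each charging one unit of energy. A driver either takes a congestible road with travel cost $y^d$ and charges at bus 2, or takes a zero-cost road and charges at bus 1.

**Lemma 2 (Two-Bus Equilibria).** *For every $\mathcal A$ with $|\mathcal A|=k$,*
$$\mathrm{SC}(\mathcal A)=W-k+\frac kB,\qquad \mathrm{SC}(\mathcal W)=\frac{(W-k)(B-d)+k}{B},$$
*and $\mathrm{SC}(\emptyset)=W(\bar\theta+\theta r)^{d+1}$.*

The case $W=2$, $k=d=1$ shows the mechanism.

| Coordinated set | Flows on congestible roads | LMP at bus 1 | Generation cost | Social cost |
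|---|---|---|---|---|
| $\emptyset$ | $(3/4,\ 3/4)$ | $3/4$ | $0$ | $9/8$ |
| $\{1\}$ | $(1/2,\ 1)$ | $1$ | $0$ | $5/4$ |
| $\{1,2\}$ | $(1/2,\ 1/2)$ | $1$ | $1/2$ | $1$ |

Once tolled, the drivers of system 1 are willing to pay more at bus 1, and they take the entire line capacity. The drivers of system 2 are priced out and return to their congested road.

### B. Three-Bus System

Fix $t\in(0,1]$ and take $u,v$ from (3). The grid is the path 1–2–3. Bus 1 has no generation, bus 2 has a generator with cost $(1/t-1)g_2$, and bus 3 has a generator with zero cost. Line 1–2 has capacity $Wtu$, and line 2–3 has capacity $Wtu+W-kv$.

Each system has one congestible road with travel cost $y$, shared by two classes of drivers.

- Class I has mass $1$ and charging amount $1$. On the congestible road it charges at bus 2.
- Class II has mass $u$ and charging amount $t$. On the congestible road it charges at bus 3.

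Either class may instead take a zero-cost road and charge at bus 1.

**Lemma 3 (Three-Bus Equilibria).** *For every $\mathcal A$ with $|\mathcal A|=k$,*
$$\mathrm{SC}(\mathcal A)=W\big[\bar\theta(1+u)^2+\theta(1-v)^2\big],\qquad \mathrm{SC}(\emptyset)=W(1+\bar\theta u-\theta v).$$

**Remark 3 (Strict Convexity).** To meet the strict convexity assumed in [1], add $\varepsilon g_i^2$ to each generation cost and a private road with cost $\varepsilon y$ to each route. As $\varepsilon\to0$, the objectives and the social cost converge uniformly. By Lemma 1, every $\mathrm{SC}(\mathcal A)$ converges as well. The bounds therefore remain sharp as suprema.

### C. Effect of Grid Congestion

Suppose the lines have no limits and each system's total consumption is fixed. Then (1) separates across systems, so coordination never hurts and the best $k$ systems account for at least a share $\theta$ of the loss. This gives $\mathrm{PoA}_k\le1+\bar\theta d/(B-d)$. The table compares this bound with (2).

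| Share $\theta$ | $0$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|---|---|
| $d=1$, no line limits | 1.333 | 1.250 | 1.167 | 1.083 | 1.033 |
| $d=1$, worst grid | 1.333 | 1.300 | 1.250 | 1.167 | 1.083 |
| $d=4$, no line limits | 2.151 | 1.863 | 1.575 | 1.288 | 1.115 |
| $d=4$, worst grid | 2.151 | 2.050 | 1.894 | 1.618 | 1.321 |

## V. Conclusion

On a congested grid, the benefits of coordinating FL systems are not additive. For polynomial congestion costs, we determined exactly what coordinating $k$ of $W$ systems guarantees. We also showed that every such choice can be worse than none, by a factor of up to $8/7$ in the affine case. The exact backfire factor for a fixed degree $d\ge2$ remains open, as do both worst cases for datacenter games among heterogeneous companies.

## Appendix A: Proofs and Supplementary Results in Section II

Write $\Psi=C+\sum_w\Psi_w$, which is convex and nonnegative. Sums over $e$ run over the resources of all systems.

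*Proof of Lemma 1.* Add $\boldsymbol\lambda^\top(\mathbf p-\mathbf g+\boldsymbol\ell+\sum_w\mathbf s_w)$ to the objective of (1). This term vanishes on $\mathcal F$. The resulting function separates in $\mathbf p$, the $g_i$, and the $\mathbf x_w$, and a GCE minimizes each part. Hence a GCE solves (1).

The objective is $\Psi$ plus a strictly convex function of the flows $(y_e)$. All solutions therefore share the same flows, hence the same value of $\Psi$ and the same social cost. ∎

Fix a solution of (1) for each $\mathcal A$, with flows $y_e^{\mathcal A}$ and value $\Psi^{\mathcal A}$. For $e\in\mathcal E_w$, define
$$\pi_e^{\mathcal A}=\begin{cases}(j_e+1)(y_e^{\mathcal A})^{j_e},&w\in\mathcal A,\\ (y_e^{\mathcal A})^{j_e},&w\notin\mathcal A.\end{cases}$$

**Lemma 4 (Comparison of Equilibria).** *For all sets $\mathcal A$ and $\mathcal A'$,*
$$\Psi^{\mathcal A}-\Psi^{\mathcal A'}+\sum_e a_e\pi_e^{\mathcal A}\big(y_e^{\mathcal A}-y_e^{\mathcal A'}\big)\le0.\tag{5}$$
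*For every random set $\mathcal A$,*
$$\sum_e a_e\operatorname{Cov}\big(\pi_e^{\mathcal A},y_e^{\mathcal A}\big)\le0.\tag{6}$$

*Proof.* Move a fraction $\varepsilon$ of the way from the solution for $\mathcal A$ to the solution for $\mathcal A'$. The new point is feasible. By convexity of $\Psi$, the objective for $\mathcal A$ falls by at least $\varepsilon$ times the left side of (5), up to $o(\varepsilon)$. Optimality gives (5). For (6), let $\mathcal A'$ be an independent copy of $\mathcal A$ and take expectations in (5). ∎

## Appendix B: Proofs and Supplementary Results in Section III

For $j\ge1$, let
$$r_j=(j+1)^{-1/j},\qquad m_j=r_j^{\,j+1}=\frac{r_j}{j+1},\qquad \eta_j=\frac{r_j}{j(1-r_j)}.$$
Note that $m_d=1/B$.

**Lemma 5 (Elementary Inequalities).** *For $1\le j\le d$, we have $jm_j\le dm_d$ and $j/d\le\eta_d/\eta_j\le1$. For all $a,b\ge0$,*
$$\eta_j(a^j-b^j)(a-r_jb)\ge m_j\big(a^{j+1}-b^{j+1}\big).\tag{7}$$

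*Proof.* Treat $j$ as real and put $\sigma=\ln(1+j)/j$, which is decreasing. Then $r_j=\mathrm e^{-\sigma}$ increases, and so do $jm_j$ and $j\eta_j$. The derivative of $1/\eta_j=j(\mathrm e^\sigma-1)$ is
$$\mathrm e^\sigma\Big(1-\sigma-\mathrm e^{-\sigma}+\frac1{1+j}\Big)\ge \mathrm e^\sigma\Big(\frac1{1+j}-\frac{\sigma^2}2\Big).$$
The Cauchy–Schwarz inequality applied to $\int_0^j(1+x)^{-1}\,\mathrm dx$ gives $\sigma^2\le1/(1+j)$. The derivative is thus positive, so $\eta_j$ decreases.

For (7), write $a-r_jb=(1-r_j)a+r_j(a-b)$ and use $(a^j-b^j)(a-b)\ge0$. The left side is then at least $r_ja(a^j-b^j)/j$. This exceeds the right side by
$$\frac{r_j}{j(j+1)}\big(a^{j+1}+jb^{j+1}-(j+1)ab^j\big),$$
which is nonnegative by the AM–GM inequality. ∎

*Proof of Theorem 1.* i) Put $\gamma=(\rho-1)\eta_d/\bar\theta>0$. Fix a resource, drop its index, and write $y=y^{\mathcal A}$, $\pi=\pi^{\mathcal A}$, and $z=y^{\mathcal W}$. We claim that
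$$\mathbb E\big[y^{j+1}-\rho z^{j+1}-\rho\pi(y-z)\big]\le\gamma\operatorname{Cov}(\pi,y).\tag{8}$$

Let $I$ indicate that the resource's system is coordinated, and let $S=\pi^{1/j}$. Then $y=S$ if $I=0$, and $y=r_jS$ if $I=1$. Put $M_i=\mathbb E[S^{j+1}\mid I=i]$. If $k=0$, all terms below that carry the factor $\theta$ are zero.

*The left side of (8).* Maximizing over $z\ge0$ gives $\pi z-z^{j+1}\le jm_jS^{j+1}$. Since $r_j=(j+1)m_j$, the left side is at most
$$\bar\theta(1-\rho+\rho jm_j)M_0-\theta(\rho-1)m_jM_1.$$
The affine function $b\mapsto\bar\theta(1-\rho+\rho b)-\theta(\rho-1)b/d$ is negative at $0$. By (2), it vanishes at $dm_d$. It is therefore nonpositive at $jm_j$. With Lemma 5, the left side of (8) is at most
$$\theta(\rho-1)m_j\Big(\frac jdM_0-M_1\Big)\le\theta(\rho-1)\frac{\eta_d}{\eta_j}m_j(M_0-M_1).\tag{9}$$

*The right side of (8).* For an independent copy $(I',\pi',y')$,
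$$\operatorname{Cov}(\pi,y)=\tfrac12\mathbb E[(\pi-\pi')(y-y')].$$
The product is nonnegative when $I=I'$. Let $S_0,S_1$ be independent, with the laws of $S$ given $I=0$ and $I=1$. Keeping only the event $I\ne I'$ and applying (7),
$$\operatorname{Cov}(\pi,y)\ge\theta\bar\theta\,\mathbb E\big[(S_0^j-S_1^j)(S_0-r_jS_1)\big]\ge\theta\bar\theta\,\frac{m_j}{\eta_j}(M_0-M_1).$$
Multiplying by $\gamma$ and comparing with (9) proves (8).

Now sum (8) with weights $a_e$. By (6), and by (5) with $\mathcal A'=\mathcal W$,
$$\mathbb E\sum_e a_e(y_e^{\mathcal A})^{j_e+1}\le\rho\,\mathrm{SC}(\mathcal W)-\rho\,\mathbb E\Psi^{\mathcal A}.$$
Adding $\mathbb E\Psi^{\mathcal A}$ proves i), since $\rho\ge1$ and $\Psi\ge0$.

ii) In Lemma 2, $\mathrm{SC}(\mathcal A)/\mathrm{SC}(\mathcal W)$ equals (2) for every $k$-element set. ∎

**Lemma 6 (Certificate for Backfire Bounds).** *Let $\mathcal A$ be a random or fixed set. Let $\gamma\ge0$ and $1\le\nu\le\min\{R,\beta\}$ be constants. Suppose every resource satisfies, with $z=y^\emptyset$,*
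$$\mathbb E\,y^{j+1}\le Rz^{j+1}+\nu z^j\,\mathbb E(y-z)+\beta\,\mathbb E\big[(\pi-z^j)(y-z)\big]+\gamma\operatorname{Cov}(\pi,y).\tag{10}$$
*Then $\mathbb E\,\mathrm{SC}(\mathcal A)\le R\,\mathrm{SC}(\emptyset)$.*

*Proof.* Let $\Delta=\mathbb E\Psi^{\mathcal A}-\Psi^\emptyset$. Applying (5) to $\emptyset$ and $\mathcal A$ in both orders gives
$$U:=\Delta+\sum_e a_ez_e^{j_e}\,\mathbb E(y_e-z_e)\ge0,\qquad V:=\Delta+\sum_e a_e\,\mathbb E[\pi_e(y_e-z_e)]\le0.$$
Sum (10) with weights $a_e$. By (6), its last three terms contribute at most
$$\nu(U-\Delta)+\beta(V-U)\le-\nu\Delta.$$
Add $\mathbb E\Psi^{\mathcal A}$ to both sides and use $\mathbb E\Psi^{\mathcal A}-\nu\Delta\le\nu\Psi^\emptyset\le R\Psi^\emptyset$. ∎

*Proof of Theorem 2.* i) Take $R=\nu=8/7$, $\beta=16/7$, and $\gamma=0$. The right side of (10) minus the left side equals $(3y-4z)^2/7$ if $\pi=y$, and $(5y-4z)^2/7$ if $\pi=2y$. Lemma 6 applies.

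ii) Write $R=R(\theta)$ and $\bar y=1+\bar\theta u-\theta v$. From (3),
$$u=t(1-2v),\qquad \theta v=\bar\theta tu,\qquad \bar y=1+\bar\theta u(1-t)\ge1.\tag{11}$$
These identities show that the ratio in (4) equals
$$1+(\bar\theta u-\theta v^2)/\bar y.\tag{12}$$
This is $1$ at $t=0$ and $1+\theta\bar\theta/(1+\bar\theta)^2$ at $t=1$. Hence $R>1$, and a maximizer $t^*$ is positive.

Define three quadratic forms in $\xi=(z,y_0,y_1)$:
$$\begin{aligned}
F&=\bar\theta y_0^2+\theta y_1^2-Rz(\bar\theta y_0+\theta y_1),\\
G&=\bar\theta(y_0-z)^2+\theta(2y_1-z)(y_1-z),\\
H&=\theta\bar\theta(y_0-2y_1)(y_0-y_1).
\end{aligned}$$
Along the curve $\xi(t)=(1,1+u,1-v)$, we have $F\le0$ with equality at $t^*$. By (11), on this curve $G=0$ and
$$H=-\theta\bar\theta(1-t)(1-2v)(u+v).$$

*Choice of multipliers.* If $t^*<1$, put $\gamma=0$. If $t^*=1$, the derivatives along the curve satisfy $F'(1)\ge0$ and $H'(1)>0$, and we put $\gamma=F'(1)/H'(1)\ge0$. In both cases, $F-\gamma H$ and its derivative along the curve vanish at $\xi^*=\xi(t^*)$.

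The curve is regular there because $v'(t^*)>0$. It lies in $\{G=0\}$, and $\partial G/\partial y_0=2\bar\theta u\ne0$ at $\xi^*$. Hence there is a $\beta$ such that
$$Q=F-\beta G-\gamma H$$
has zero derivatives in $y_0$ and $y_1$ at $\xi^*$. Since $Q(\xi^*)=0$, Euler's identity gives $\partial Q/\partial z=0$ as well. At $t^*$, this reads
$$R\bar y=\beta\big[\bar y-1+\bar\theta u+\theta(1-2v)\big].$$
Because $0<u\le1-2v<1$, the bracket lies in $(0,\bar y)$. Thus $\beta>R$.

*Sign of $Q$.* The cross terms of $Q$ have coefficients $\bar\theta(2\beta-R)$, $\theta(3\beta-R)$, and $3\gamma\theta\bar\theta$, all nonnegative. Its symmetric matrix $(Q_{il})$ annihilates the positive vector $\xi^*$. Therefore
$$Q(\xi)=-\sum_{i<l}Q_{il}\,\xi_i^*\xi_l^*\Big(\frac{\xi_i}{\xi_i^*}-\frac{\xi_l}{\xi_l^*}\Big)^2\le0\quad\text{for all }\xi.$$

*Verification of (10).* Fix a resource. Let $y_0,V_0$ be the mean and variance of its flow given that its system is uncoordinated. Let $y_1,V_1$ be the same quantities given that it is coordinated. With $\nu=R$, the left side of (10) minus the right side is
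$$Q(z,y_0,y_1)+\bar\theta(1-\beta-\gamma)V_0+\theta(1-2\beta-2\gamma)V_1\le0.$$
Lemma 6 gives the upper bound. Lemma 3 with $t=t^*$ gives equality.

iii) We showed $R>1$ above. For $\theta=25/52$ and $t=5/9$, we get $u=1/3$ and $v=1/5$, and the ratio in (4) is $64/56$. Parts i) and ii) give $R\le8/7$, so $R(25/52)=8/7$.

Finally, $u\le\sqrt{\theta/(8\bar\theta)}$, with equality at $t^2=\theta/(2\bar\theta)$, which is admissible for small $\theta$. Since $v<1/2$ and $1\le\bar y\le1+u$, the expansion follows from (12). ∎

*Proof of Theorem 3.* Let $\alpha=d/\ln d$. Take $\nu=1$, $\beta=1+\alpha$, $\gamma=0$, and $R=1+\alpha/\mathrm e$. For a fixed set, (10) becomes
$$\big[y^{j+1}-z^{j+1}-\pi(y-z)\big]+\alpha(\pi-z^j)(z-y)\le\frac{\alpha}{\mathrm e}z^{j+1}.\tag{13}$$

Suppose $\pi=(j+1)y^j$. The bracket is nonpositive by convexity. The second term is nonpositive for $y\ge z$. For $y<z$, it is at most
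$$\alpha jy^j(z-y)\le\alpha\Big(\frac j{j+1}\Big)^{j+1}z^{j+1}\le\frac\alpha{\mathrm e}z^{j+1}.$$

Suppose $\pi=y^j$. The left side of (13) equals $(y^j-z^j)(z-\alpha(y-z))$. It is positive only if $z>0$ and $y=z(1+s/\alpha)$ with $0<s<1$. In that case it is at most
$$(1-s)\,\mathrm e^{sd/\alpha}z^{j+1}=(1-s)\,d^{\,s}z^{j+1}\le\frac{d}{\mathrm e\ln d}\,z^{j+1}.$$
Lemma 6 now gives the upper bound.

For the lower bound, let $L=\ln(d+1)$ and use Lemma 2 with $W=\lceil L\rceil$ and $k=W-1$. Since $d(1-r)\ge L-L^2/(2d)$ and $\theta L\ge L-1$,
$$\mathrm{BF}_{W-1}\ge\frac{\bar\theta}{(1-\theta(1-r))^{d+1}}\ge\frac{\mathrm e^{\theta d(1-r)}}{W}\ge\frac{d+1}{\mathrm e\lceil L\rceil}\,\mathrm e^{-L^2/(2d)}.$$
The right side is $(1-o(1))\,d/(\mathrm e\ln d)$. ∎

*Proof of Remark 2.* The equilibrium minimizes $(1-\tau)(C+\sum_w\Phi_w)+\tau(C+\sum_w\Phi_w^{\mathrm{SW}})$. For $\tau<\tau'$, compare each minimizer with the other, and add the two inequalities with weights $1-\tau'$ and $1-\tau$, respectively. This leaves $(\tau'-\tau)(\mathrm{SC}_{\tau'}-\mathrm{SC}_\tau)\le0$.

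For $d=1$, the proof of (5) applies with $\pi=(1+\tau)y$. Comparing with the optimal flows $z$ and using
$$z^2+(1+\tau)y(y-z)\ge\tfrac14(1+\tau)(3-\tau)\,y^2$$
gives the PoA bound. ∎

## Appendix C: Proofs in Section IV

By Lemma 1, it suffices to exhibit one GCE in each case. On a radial grid, $\mathbf p$ minimizes $\boldsymbol\lambda^\top\mathbf p$ over $\mathcal P$ exactly when every line with unequal end prices carries its full capacity toward the higher price.

*Proof of Lemma 2.* Take $\boldsymbol\lambda=(1,0)$. An uncoordinated system chooses flow $1$ on its congestible road. A coordinated system chooses flow $r$, because $(d+1)r^d=1$.

With $k$ coordinated systems, the load at bus 1 is $k(1-r)$. It fills the line, and $g_1=0$. The social cost is $W-k+kr^{d+1}$.

With all systems coordinated, the line is again full and $g_1=(W-k)(1-r)$. The social cost is $Wr^{d+1}+(W-k)(1-r)$. Substituting $r^{d+1}=1/B$ and $r=(d+1)/B$ gives the first two formulas.

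With no coordination, let every congestible road carry $y=\bar\theta+\theta r$, and take $\boldsymbol\lambda=(y^d,0)$. Drivers are indifferent and the line is full. The output $g_1=0$ is optimal because $y^d\le1$. The social cost is $Wy^{d+1}$. ∎

*Proof of Lemma 3.* In both equilibria, take $\lambda_2=1/t-1$ and $\lambda_3=0$, so that every generator output is optimal.

With no coordination, take $\lambda_1=1/t$. Put class I on the congestible road and class II on the zero-cost road. The travel cost on the congestible road is $1$. The extra cost of charging at bus 1 is $\lambda_1-\lambda_2=1$ for class I and $t\lambda_1=1$ for class II, so all drivers are indifferent. Both lines are full when $g_2=kv$. By (11), the social cost is
$$W+kv(1/t-1)=W(1+\bar\theta u-\theta v).$$

With $k$ coordinated systems, take $\lambda_1=1/t+1-2v$. The extra cost of charging at bus 1 becomes $2-2v$ for class I and $1+u$ for class II, where $1+u\le2-2v$.

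- In each coordinated system, move mass $v$ of class I to the zero-cost road. The marginal cost of the congestible road is then $2-2v$. Class I is indifferent, and class II has no reason to move.
- In each uncoordinated system, move all of class II to the congestible road. Its travel cost is then $1+u$. Class II is indifferent, and class I has no reason to move.

By (11), the load at bus 1 is $k(tu+v)=Wtu$. The load at bus 2 is $W-kv$. Both lines are therefore full with $g_2=0$, and the social cost is $(W-k)(1+u)^2+k(1-v)^2$. ∎
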